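# Existence and Convergence of Regularized PQL Estimates in Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized penalized quasi-likelihood (PQL) alternates a convex problem for the coefficients with an update of the random effect covariance matrix. For non-normal responses the two steps use different objective functions. We ask whether they have a common solution, and whether alternating finds it. We treat Bernoulli and Poisson responses with the canonical link and any fixed tuning parameter, including zero. First, for any number of linearly independent random effect covariates, a finite solution exists if and only if the model without random effects can be fitted. This includes datasets with no maximum likelihood estimate. Second, for one random effect with covariate bounded by one, the iteration converges whenever the variance iterates eventually stay below a universal constant. The constant is $32$ if the covariance update is run to completion in each cycle, and $4(2+\sqrt3)(11+5\sqrt5)\approx331.1$ if it is applied once. Both are best possible for Bernoulli responses. Third, with two or more random effects there is no such constant: on diagonal covariance matrices, suitable Bernoulli datasets make the iteration follow any prescribed continuous vector field to any accuracy, at arbitrarily small variances.

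**Keywords:** fixed point iteration, generalized linear mixed models, group lasso, quasi-likelihood, separation, variance components

# 1 Introduction

Penalized quasi-likelihood (PQL; Schall, 1991; Breslow and Clayton, 1993) is among the fastest ways to fit a generalized linear mixed model (GLMM). Hui et al. (2017) made it a method for joint selection by adding a lasso penalty on the fixed effects and a group lasso penalty on the random effects. Their coefficients maximize the regularized PQL for a given covariance matrix $D$, and $D$ is then updated from the Laplace approximation. The two criteria differ by a log-determinant that depends on the coefficients. The estimate is therefore defined as a fixed point, and the usual arguments for the existence of a maximizer and the convergence of an ascent method do not apply.

Existing theory largely avoids this issue. Uniqueness of the coefficients is known for a given $D$ (Jiang et al., 2001; Hui et al., 2017). Vonesh et al. (2002), Hui (2021) and Ning et al. (2024) give large sample results. The last of these allows a working covariance matrix, which need not solve the updating equation. Finite sample existence conditions are classical for binary regression (Silvapulle, 1981; Albert and Anderson, 1984) and for linear mixed models (Demidenko and Massam, 1999). In logistic mixed models, maximum likelihood estimates of variances can be infinite, and Sterzinger and Kosmidis (2023) add a penalty to prevent this. On convergence, Wood (2008) reports that related working-model iterations for additive models sometimes fail. We know of no general existence theorem for PQL with estimated $D$, and of no result that locates where convergence first fails.

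This article answers both questions without any assumption on how the data were generated. There are three contributions: 1) we show that absence of separation in the fixed effects is necessary and sufficient for a solution to exist; 2) for one random effect, we find the exact variance below which the iteration cannot keep oscillating, and give a dataset beyond it whose unique solution is missed from all but countably many starting values; 3) for several random effects, we show that the iteration can imitate any vector field on diagonal covariance matrices. It follows that damping cannot guarantee convergence, and that the iteration does not in general improve any continuous criterion. All three results cover ordinary PQL with the same covariance update.

# 2 Generalized Linear Mixed Models

Let $y_{ij}$ be observation $j=1,\dots,m_i$ in cluster $i=1,\dots,n$. Its linear predictor is $\eta_{ij}=x_{ij}^T\beta+z_{ij}^Tb_i$, where $\beta\in\mathbb R^{p_f}$ and $b_i\in\mathbb R^{p_r}$. The responses are either Bernoulli, with $a(\eta)=\log(1+e^\eta)$, or Poisson, with $a(\eta)=e^\eta$. In both cases $|a'''|\le a''$. Write $X$ for the fixed effect design matrix and $Z_i$ for the random effect design matrix of cluster $i$, and put

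$$L(\eta)=\sum_{i,j}\{a(\eta_{ij})-y_{ij}\eta_{ij}\},\qquad r_{ij}=y_{ij}-a'(\eta_{ij}),$$

$$W_{ij}=a''(\eta_{ij}),\qquad A_i=\sum_jW_{ij}z_{ij}z_{ij}^T.$$

With $b_{\bullet l}=(b_{1l},\dots,b_{nl})$, the penalty of Hui et al. (2017) is

$$P(\beta,b)=\lambda\sum_kv_k|\beta_k|+\lambda\sum_lw_l\|b_{\bullet l}\|.$$

We regard $\lambda\ge0$, $v_k\ge0$ and $w_l>0$ as given finite constants.

# 3 The Regularized PQL Iteration

For $D\succ0$, the *coefficient step* minimizes

$$L(\eta)+P(\beta,b)+\frac12\sum_ib_i^TD^{-1}b_i.\tag{1}$$

## 3.1 Updating the Covariance Matrix

Evaluating $b_i$ and $A_i$ at the minimizer, equation (2) of Hui et al. (2017) replaces $D$ by

$$F(D)=\frac1n\sum_i\{(A_i+D^{-1})^{-1}+b_ib_i^T\}.\tag{2}$$

One can refit the coefficients at once, which gives the *single update* iteration $D^{(t+1)}=F(D^{(t)})$. One can also repeat (2) to convergence with $b_i$ and $A_i$ held fixed, which gives the *full update* iteration $D^{(t+1)}=\bar F(D^{(t)})$.

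We use $\bar F$ only when $D$, every $A_i$ and $\sum_ib_ib_i^T$ are diagonal, as is automatic for $p_r=1$. The repetitions are then monotone in each diagonal entry, and the $l$th entry of $\bar F(D)$ is the unique root $E\ge0$ of

$$\sum_i\frac{E^2A_{i,ll}}{1+EA_{i,ll}}=\|b_{\bullet l}\|^2.\tag{3}$$

The left side increases with $E$, so corresponding entries of $\bar F(D)-D$ and $F(D)-D$ have the same sign.

## 3.2 Solutions

Since $D=0$ is always formally a fixed point, a useful definition must say when a singular matrix is acceptable.

**Definition.** *A fit consists of $D\succeq0$, coefficients $(\beta,b)$ and vectors $u_1,\dots,u_n$ such that*

$$b_i=Du_i,\qquad(\beta,b)\text{ minimizes }L+P+\textstyle\sum_iu_i^Tb_i\text{ with the }u_i\text{ held fixed}.\tag{4}$$

*A solution is a fit for which*

$$G:=\sum_i\{A_i(I+DA_i)^{-1}-u_iu_i^T\}\succeq0,\qquad GD=0.\tag{5}$$

For $D\succ0$, (4) is the optimality condition for (1), and $F(D)=D-n^{-1}DGD$. Positive definite solutions are thus exactly the fixed points of (2). For singular $D$, (5) is the first order condition for the Laplace criterion, with the weights frozen, on the cone $D\succeq0$. For example, if $p_r=1$ and $\lambda=0$, then $D=0$ is a solution only when the fit without random effects shows no excess variation between clusters, that is, when $\sum_i(\sum_jz_{ij}r_{ij})^2\le\sum_iA_i$.

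Hui et al. (2017) delete a random effect once $b_{\bullet l}=0$. This rule does not affect our conclusions. For $p_r=1$, (4) shows that $b=0$ for one $D>0$ if and only if $b=0$ for all $D>0$, and $D=0$ is then a solution. Along the non-convergent orbits constructed below, no $b_{\bullet l}$ vanishes.

# 4 Finite Sample Properties

We use two conditions.

(C1) There is no vector $\delta$ with $P(\delta,0)=0$ and $X\delta\ne0$ such that $x_{ij}^T\delta<0$ only when $y_{ij}=0$, and $x_{ij}^T\delta>0$ only when the response is Bernoulli and $y_{ij}=1$.

(C2) The vectors $z_{ij}$, taken over all clusters, span $\mathbb R^{p_r}$.

Condition (C1) says that the unpenalized fixed effects do not separate the data. It is equivalent to the existence of the lasso fit without random effects. Condition (C2) excludes redundant random effect covariates. Neither condition restricts separation within clusters.

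**Theorem 1.** *Assume (C2). A solution exists if and only if (C1) holds. In that case the covariance matrices of all solutions form a bounded set.*

Maximum likelihood does not have this property. Take a Bernoulli model with only a fixed and a random intercept, and clusters of size $m\ge2$. Let half the clusters consist of ones and half of zeros. If $\pi$ is the marginal success probability, the likelihood is strictly less than $\{\pi(1-\pi)\}^{n/2}\le2^{-n}$, and it tends to $2^{-n}$ as $D\to\infty$ with $\beta=0$. So it has no maximizer. Unregularized PQL has the solution

$$\beta=0,\qquad D=b(b+1+e^{-b}),\qquad\text{where }m\{b/(1+e^b)+e^{-b}\}=1,$$

which gives $D\approx18.9$ for $m=10$.

The difficult case of Theorem 1 is $\lambda=0$, where the weights may vanish while the eigenvalues of $D$ diverge at unrelated rates. We handle it by following a single curve of putative solutions to infinity. All proofs are in the appendices.

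## 4.1 One Random Effect

Define

$$D_*=4(2+\sqrt3)(11+5\sqrt5)\approx331.1.$$

**Theorem 2.** *Assume (C1), (C2), $p_r=1$ and $|z_{ij}|\le1$. From any $D^{(0)}>0$, both iterations are bounded. Moreover:*

*(a) the single update iteration converges to the variance of a solution if $D^{(t)}\le D_*$ for all large $t$;*

*(b) the full update iteration converges to the variance of a solution if $D^{(t)}\le32$ for all large $t$;*

*(c) $F$ is strictly increasing on $(0,32]$. Hence, if some solution has variance $\hat D\le32$, the single update iteration converges monotonically from every $D^{(0)}\in(0,\hat D]$.*

The constants do not depend on the number or sizes of the clusters, the fixed effect design, or the penalty. For a general random slope they apply to $D\max z_{ij}^2$. A random intercept fit can therefore fail to converge only if its standard deviation exceeds about $18.2$ (single update) or $5.7$ (full update) infinitely often. Solving the covariance step more accurately lowers the threshold by a factor of ten.

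The next result shows that neither threshold can be raised.

**Theorem 3.** *Consider Bernoulli models with a random intercept and two fixed effect covariates.*

*(a) Fix $\lambda$, the penalty weights and $\epsilon>0$. For every $D_0>D_*$, some dataset satisfying (C1) gives $F$ an orbit of period two within $\epsilon$ of $D_0$. The same holds for $\bar F$ and every $D_0>32$.*

*(b) For $\lambda=0$, there is a dataset with exactly one solution on which the single update iteration fails to converge from all but countably many starting values. On this dataset, $F$ has orbits of every period.*

## 4.2 Several Random Effects

We identify a diagonal matrix with its diagonal $(D_1,\dots,D_{p_r})$.

**Theorem 4.** *Fix $\lambda$, the penalty weights, a compact box $\mathcal K\subset(0,\infty)^{p_r}$, a continuous $f:\mathcal K\to\mathbb R^{p_r}$ and $\epsilon>0$. There are $h\in(0,\epsilon)$ and a Bernoulli dataset with the following properties. It satisfies (C1), has $p_f=p_r+1$ and $\|z_{ij}\|\le1$, and each $Z_i$ has full column rank. For every $D\in\mathcal K$, the matrices $A_i$ and $\sum_ib_ib_i^T$ are diagonal, no $b_{\bullet l}$ vanishes, and*

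$$\|F(D)-D-hf(D)\|\le h\epsilon,\qquad\|\bar F(D)-D\|\le\epsilon.$$

Thus the single update iteration can approximate Euler's method for any differential equation.

**Corollary 1.** *Let $p_r\ge2$ and $\epsilon>0$, and fix $\lambda$ and the weights. There is a Bernoulli dataset satisfying (C1), (C2) and $\|z_{ij}\|\le1$, and a nonempty open set of diagonal starting values, from which all variances stay below $\epsilon$ and neither iteration converges. This remains true if every step is shortened by any fixed factor in $(0,1]$. For none of these iterations does a continuous function of $D$ strictly decrease at every step that moves $D$.*

# 5 Discussion

The condition for existence of a regularized PQL estimate can be checked before any random effects are fitted. For one random effect, a persistent oscillation below the thresholds of Theorem 2 cannot come from the exact iteration, and so points to an inexact coefficient step or another numerical cause. For several random effects no such diagnosis is possible.

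The counterexamples use large clusters and specially chosen covariates. They determine what can be guaranteed, but say nothing about how often failure occurs in practice. The thresholds belong to update (2), and other updates, such as those based on restricted likelihood, may have different ones. We have not shown that the iterates are always bounded when $p_r\ge2$, or that the behavior in Corollary 1 persists from non-diagonal starting values.

# A Properties of the Coefficient Step

Without loss of generality, restrict $\beta$ to the orthogonal complement of the subspace $\{\delta:X\delta=0,\ P(\delta,0)=0\}$. The letter $C$ denotes positive constants that depend on the data and the penalty, but not on $D$. For a fit, put $V=L+P+\frac12\sum_iu_i^TDu_i$.

**Lemma 1.** *(a) If (C1) fails, there is no fit. If (C1) holds, then $\beta$ is bounded wherever $b$ and $L+P$ are bounded. In that case (1) has a minimizer for each $D\succ0$, and $(\eta,b)$ is unique and continuous in $D$.*

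*(b) Over all fits, the quantities $L$, $P$, $V$, $u_i^TDu_i$, $u_i$ and $W_{ij}$ are bounded, and $|r_{ij}|\le CW_{ij}$.*

*(c) Any two fits, the second marked by tildes, satisfy*

$$\tilde V\ge V-\frac12\sum_iu_i^T(\tilde D-D)u_i,\tag{6}$$

$$\sum_{i,j}\{a'(\tilde\eta_{ij})-a'(\eta_{ij})\}(\tilde\eta_{ij}-\eta_{ij})+\sum_i(\tilde u_i-u_i)^T(\tilde b_i-b_i)\le0.\tag{7}$$

*Proof.* (a) Moving $\beta$ along a vector that violates (C1) strictly decreases $L$ and leaves $P$ unchanged, so (4) cannot hold. Conversely, each summand of $L$ is bounded below. If $\|\beta\|\to\infty$ while $b$ and $L+P$ stay bounded, any limit point of $\beta/\|\beta\|$ therefore violates (C1). So under (C1) the sublevel sets of (1) are compact, locally uniformly in $D$. Strict convexity in $(\eta,b)$ gives uniqueness, and continuity follows.

(b) Comparing with $(\beta,b)=(0,0)$ in (4) gives $L+P+\sum_iu_i^TDu_i\le L(0)$. This bounds $P$, $V$, $u_i^TDu_i$ and every summand of $L$.

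For a Bernoulli observation, $W=|r|(1-|r|)$ and its summand is $-\log(1-|r|)$. For a Poisson observation with $y=0$, both $|r|$ and $W$ equal its summand. For a Poisson observation with $y>0$, $\eta$ is bounded. In every case $W\le C$ and $|r|\le CW$.

Finally, (4) is equivalent to

$$\big(X^Tr,\ (Z_i^Tr_i-u_i)_{i\le n}\big)\in\partial P(\beta,b).\tag{8}$$

The subgradients of $P$ are bounded, so the $u_i$ are bounded.

(c) By (4),

$$\tilde V\ge V+\sum_i\left(\tfrac12u_i^TDu_i-u_i^T\tilde D\tilde u_i+\tfrac12\tilde u_i^T\tilde D\tilde u_i\right).$$

Completing the square gives (6). Inequality (7) is the monotonicity of $\partial P$ applied to (8). ∎

# B Construction of Datasets

Here the responses are Bernoulli, $D$ is diagonal, and $\beta=(\beta_0,\theta)$ with $\theta\in\mathbb R^q$. A cluster has *type* $l$ if all its $z_{ij}$ are multiples of the coordinate vector $e_l$. Only its $l$th random coefficient $b$ and the entry $A=A_{i,ll}$ can then be nonzero. If every cluster has a type, (2) becomes

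$$\frac{n\{F_l(D)-D_l\}}{D_l}=\sum_{\text{type }l}\left(\frac{b^2}{D_l}-\frac{D_lA}{1+D_lA}\right).\tag{9}$$

We call a summand the *drift* of its cluster.

Take $\lambda=0$ for now. Replicating the whole dataset changes neither $F$ nor $\bar F$. We may therefore give clusters positive rational multiplicities, with $n$ their sum. We use two kinds of cluster, both with $z_{ij}=e_l$.

A *switch* $(J,c,\alpha)$ has $J$ observations with $x=(c,\alpha)$ and $y=0$, and $J$ with $x=-(c,\alpha)$ and $y=1$. Its loss is even in $b$, so $b=0$. With $\psi=c\beta_0+\alpha^T\theta$, its loss is then $2Ja(\psi)$, and $A=2Ja''(\psi)$.

A *driver* $(o,\gamma,g)$ has $K$ copies of the six observations

$$(\varsigma,y)=(1,1),\ (1,1),\ (1,0),\ (-1,0),\ (-1,0),\ (-1,1),$$

with covariates

$$x=\left(\varsigma\log2-o,\ \frac{3(2y-1)}{8K}\,g-\gamma\right).$$

Writing $l$ for the type of each driver, define

$$\Phi(\theta)=\sum_{\text{drivers}}\left\{\frac{(o+\gamma^T\theta)^2}{2D_l}-g^T\theta\right\}+\sum_{\text{switches}}2Ja(c+\alpha^T\theta).$$

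**Lemma 2.** *Suppose there is at least one driver. Suppose also that $\Phi$ has a minimizer $\theta(D)$ with positive definite Hessian throughout a compact set of values of the real cluster parameters and of $(1/D_l)_l\in[0,\infty)^{p_r}$. Then (C1) holds for large $K$, and as $K\to\infty$:*

- *in each driver, $b\to o+\gamma^T\theta(D)$ and $1/A\to0$;*
- *in each switch, $A\to2Ja''\{c+\alpha^T\theta(D)\}$.*

*These quantities and their first derivatives converge uniformly on the compact set.*

*Proof.* Let $\Lambda(\xi,\beta_0,\zeta)$ be the loss of the six observations at $\eta=\xi+\varsigma\beta_0\log2+(2y-1)\zeta$. At $(0,1,0)$ its gradient is $(0,0,-8/3)$, and its Hessian in $(\xi,\beta_0)$ is positive definite. A driver has loss $K\Lambda$, with $\xi=b-o\beta_0-\gamma^T\theta$ and $\zeta=3g^T\theta/(8K)$.

Write the stationarity equations of (1) in the variables $\beta_0$, $\theta$ and one $\xi$ per driver. Substitute $\xi=\xi'/K$ and $\beta_0=1+\beta'/K$. Since the first two partial derivatives of $\Lambda$ vanish at $(0,1,0)$, the equations extend smoothly to $1/K=0$. There the equation for $\theta$ is $\nabla\Phi(\theta)=0$, and the others are linear in $(\xi',\beta')$ with a positive definite coefficient matrix. The Jacobian is thus block triangular and invertible.

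The implicit function theorem and compactness give a nondegenerate stationary point with the stated limits. By convexity it minimizes (1), and Lemma 1(a) gives (C1). ∎

We use two further limits.

*Exponential switches.* Put $c=\log\{A_0/(2J)\}$ and let $J\to\infty$. The switch's term in $\Phi$ and its value of $A$ both tend to $A_0e^{\alpha^T\theta}$, locally uniformly with all derivatives. Taking $J$ large and then $K$ large, the conclusion of Lemma 2 extends to these limiting switches.

*Restoring the penalty.* Replicate a dataset $R$ times and divide (1) by $R$. The result is the original problem with the lasso term divided by $R$ and the group lasso term divided by $R^{1/2}$. A convex perturbation that tends to zero locally uniformly moves a nondegenerate minimizer by a vanishing amount. Hence, for any given $\lambda$ and weights, $b_i$, $A_i$, $F$ and $\bar F$ converge uniformly on compact sets to their values at $\lambda=0$. They remain continuous in the cluster parameters.

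# C Proofs

## C.1 Proof of Theorem 1

Necessity is Lemma 1(a). Assume (C1). Let $\mathcal S$ be the set of $D$ for which some fit and some $\nu\ge0$ satisfy

$$(G+\nu I)D=0.\tag{10}$$

We first show that $\mathcal S$ is bounded.

Call a set or function *definable* if it is described by a first order formula involving real constants, $+$, $\times$, $<$ and $\exp$. Every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 3, 6 and 7). A definable family of nonempty sets has a definable selection. A definable real function on a half-line is eventually $C^1$ and monotone.

Conditions (4) and (10) are definable. If $\mathcal S$ is unbounded, there is therefore a definable curve of fits and multipliers satisfying (10), with $\operatorname{tr}D(t)=t$ for all large $t$. In this proof a dot denotes $d/dt$, and constants may depend on the curve.

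*Step 1: $\Delta_i=\det(I+A_iD)$ is bounded along the curve.* By (10), the symmetric matrix $G+\nu I$ is a linear combination of matrices $vv^T$ with $v\in\ker D(t)$. For such $v$, the nonnegative function $v^TD(\cdot)v$ vanishes at $t$, so $v^T\dot Dv=0$. Thus $\operatorname{tr}(G\dot D)=-\nu\le0$. By (6), $\dot V=-\frac12\sum_iu_i^T\dot Du_i$. Hence

$$\sum_i\operatorname{tr}\{A_i(I+DA_i)^{-1}\dot D\}\le-2\dot V.\tag{11}$$

For $S\subseteq\{1,\dots,m_i\}$, let $Z_{iS}$ consist of the rows of $Z_i$ indexed by $S$. Put $W_{iS}=\prod_{j\in S}W_{ij}$ and $g_{iS}=\det(Z_{iS}DZ_{iS}^T)\ge0$, both equal to one for empty $S$. Expanding in principal minors gives

$$\Delta_i=\sum_SW_{iS}g_{iS}\ge1.$$

Differentiating this identity in $D$ with the weights held fixed turns (11) into

$$\sum_i\sum_S\frac{W_{iS}\,\dot g_{iS}}{\Delta_i}\le-2\dot V.$$

The function $V$ is bounded and eventually monotone, so $\dot V$ is integrable at infinity. Since $W_{iS}\le C$, so is each term with $g_{iS}$ bounded. Every other $g_{iS}$ eventually increases to infinity, so its term is nonnegative and must also be integrable.

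Such a term equals $\pi_{iS}\,d\log g_{iS}/dt$, where $\pi_{iS}=W_{iS}g_{iS}/\Delta_i\in[0,1]$. Being definable, $\pi_{iS}$ has a limit, and integrability forces this limit to be zero. The bounded $g_{iS}$ therefore account for a fraction $1-o(1)$ of $\Delta_i$, and $\Delta_i\le C$.

*Step 2: a contradiction.* Put $g_{ij}=z_{ij}^TDz_{ij}$. By (C2), the set $\mathcal J$ of pairs $(i,j)$ with $g_{ij}\to\infty$ is nonempty.

If $\lambda>0$, then $P\le C$ bounds $b$, and Lemma 1(a) bounds $\eta$. The weights are then bounded away from zero, and $\Delta_i\ge W_{ij}g_{ij}$ contradicts Step 1.

If $\lambda=0$, then (8) gives $u_i=\sum_jr_{ij}z_{ij}$. Let $\mathcal U$ be the subspace of vectors $z$ with $z^TD(t)z$ bounded, and let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$. Put

$$H_i=(I+DA_i)^{-1}D=D^{1/2}(I+D^{1/2}A_iD^{1/2})^{-1}D^{1/2},$$

so that $D/\Delta_i\preceq H_i\preceq D$. By (10), $\operatorname{tr}(\Pi GD)=-\nu\operatorname{tr}(\Pi D)\le0$. Since $\Pi z_{ij}=0$ outside $\mathcal J$, this reads

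$$\sum_{\mathcal J}W_{ij}\,z_{ij}^TH_i\Pi z_{ij}\le\sum_{\mathcal J}r_{ij}\,u_i^TD\Pi z_{ij}.$$

Now $z_{ij}-\Pi z_{ij}\in\mathcal U$. For large $t$, the Cauchy–Schwarz inequality, Step 1 and Lemma 1(b) give

$$z_{ij}^TH_i\Pi z_{ij}\ge g_{ij}/C-Cg_{ij}^{1/2},\qquad|r_{ij}\,u_i^TD\Pi z_{ij}|\le CW_{ij}g_{ij}^{1/2}.$$

Therefore $\sum_{\mathcal J}W_{ij}(g_{ij}/C-2Cg_{ij}^{1/2})\le0$. Every summand is eventually positive, a contradiction. So $\mathcal S$ is bounded, which proves the last assertion of the theorem.

*Step 3: existence.* We use the variational inequality argument of Hartman and Stampacchia (1966). Choose $R>\sup_{\mathcal S}\operatorname{tr}D$, and put $\mathcal D_\epsilon=\{D\succeq\epsilon I:\operatorname{tr}D\le R\}$. For small $\epsilon>0$, $G$ is a continuous function on this compact convex set. Brouwer's theorem, applied to the projection of $D-G(D)$ onto $\mathcal D_\epsilon$, gives $D_\epsilon$ with

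$$\operatorname{tr}\{G(D_\epsilon)(D'-D_\epsilon)\}\ge0\quad\text{for all }D'\in\mathcal D_\epsilon.$$

By Lemma 1, the corresponding fits have a limit point as $\epsilon\to0$. It is a fit, and its $D$ minimizes $D'\mapsto\operatorname{tr}(GD')$ over $\mathcal D_0$. With $\nu=\max\{0,-\lambda_{\min}(G)\}$, that minimum is $-\nu R$. Thus

$$\operatorname{tr}\{(G+\nu I)D\}+\nu(R-\operatorname{tr}D)=0.$$

Both terms are nonnegative, so both vanish. The first gives (10), whence $\operatorname{tr}D<R$. The second then gives $\nu=0$, and (5) holds. ∎

## C.2 Proof of Theorem 2

If $b=0$ for all $D$, the single update iterates decrease to the solution $D=0$, and the full update reaches it at once. So assume that $b\ne0$ for all $D>0$.

Any $D>0$ with $G\le0$ belongs to $\mathcal S$. Hence $F(D)<D$ and $\bar F(D)<D$ for $D>R$. On $(0,R]$, Lemma 1 bounds $b$ and $\eta$, so both maps are bounded there. This proves that the iterates are bounded.

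*Step 1: the path of the coefficients.* By (7), with $u=b/D$, the pair $(\eta,b)$ is locally Lipschitz in $D$. So are $F$ and $\bar F$, and it suffices to bound derivatives almost everywhere. From now on a dot denotes $d/d\log D$. Define $\varepsilon_i\ge0$ by $\varepsilon_i^2=\sum_jW_{ij}\dot\eta_{ij}^2$. Letting the two fits in (7) coalesce gives

$$D\sum_i\varepsilon_i^2\le b^T\dot b-\|\dot b\|^2.\tag{12}$$

We control the weights through $|a'''|\le a''$, as in Bach (2010). Together with $|z_{ij}|\le1$, this gives

$$|\dot A_i|\le\sum_jW_{ij}|z_{ij}||\dot\eta_{ij}|\le A_i^{1/2}\varepsilon_i.\tag{13}$$

*Step 2: the single update.* Put $s_i=1/(1+DA_i)\in(0,1]$, so that $nF=\|b\|^2+D\sum_is_i$. By (13),

$$n\dot F\ge2b^T\dot b+D\sum_i\left[s_i^2-\{Ds_i^3(1-s_i)\}^{1/2}\varepsilon_i\right].\tag{14}$$

By (12), $2b^T\dot b\ge2D\sum_i\varepsilon_i^2$. The resulting quadratic in each $\varepsilon_i$ is positive when $Ds_i(1-s_i)<8$, and hence when $D<32$. So $F$ is strictly increasing on $(0,32]$, and (c) follows.

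Next put $\kappa=(1+\sqrt3)^2$. Combining (12) and (14) with the identity

$$\|b\|^2+2b^T\dot b=\kappa(b^T\dot b-\|\dot b\|^2)+\|b-(1+\sqrt3)\dot b\|^2$$

gives

$$n(\dot F+F)\ge D\sum_i\left[\kappa\varepsilon_i^2-\{Ds_i^3(1-s_i)\}^{1/2}\varepsilon_i+s_i+s_i^2\right].$$

Each summand is positive when $Ds_i^2(1-s_i)/(1+s_i)<4\kappa$. The maximum of $s^2(1-s)/(1+s)$ on $[0,1]$ is $s_*^5$, attained at $s_*=(\sqrt5-1)/2$. Since $4\kappa/s_*^5=D_*$, the product $DF(D)$ is strictly increasing on $(0,D_*]$.

*Step 3: the full update.* Put $E=\bar F(D)$, and now let $s_i=1/(1+EA_i)$. By (3), $\|b\|^2=E\sum_i(1-s_i)$. Define $Y=E\sum_is_i(1-s_i)$, so that $0<Y\le\|b\|^2$. Differentiating (3) gives

$$(\|b\|^2+Y)\dot E/E=2b^T\dot b-\sum_iE^2s_i^2\dot A_i.$$

Let $\rho=b^T\dot b/\|b\|^2$. By (12), $D\sum_i\varepsilon_i^2\le\|b\|^2\rho(1-\rho)$, and so $\rho\in[0,1]$. By (13) and the Cauchy–Schwarz inequality,

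$$\sum_iE^2s_i^2|\dot A_i|\le Y^{1/2}\|b\|\,\{E^2\rho(1-\rho)/D\}^{1/2}.$$

Put $x=E/D$. Using $\|b\|^2\ge Y^{1/2}\|b\|$ and $\|b\|^2+Y\ge2Y^{1/2}\|b\|$, we obtain

$$(\|b\|^2+Y)(\dot E/E+x)\ge Y^{1/2}\|b\|\left[2(\rho+x)-\{E^2\rho(1-\rho)/D\}^{1/2}\right].$$

Also,

$$\rho+x=x(1-\rho)+(1+x)\rho\ge2\{x(1+x)\rho(1-\rho)\}^{1/2}.$$

The square bracket is therefore positive if $E^2/D<16x(1+x)$, that is, if $1/D+1/E>1/16$. In particular, $-1/D-1/\bar F(D)$ has positive derivative almost everywhere on the set where $D<32$ and $\bar F(D)\le32$.

*Step 4: convergence.* For (a), take $T=F$, $c=D_*$ and $\Psi(D,E)=DE$. For (b), take $T=\bar F$, $c=32$ and $\Psi(D,E)=-1/D-1/E$. In both cases $\Psi$ is symmetric and strictly increasing in each argument, and

$$D<D'\le c,\quad T(D)\le c\quad\Longrightarrow\quad\Psi\{D,T(D)\}<\Psi\{D',T(D')\}.\tag{15}$$

For $F$ this is Step 2. For $\bar F$ it is immediate if $T(D')\ge T(D)$. Otherwise, apply Step 3 from the last point of $[D,D']$ at which $T$ equals $T(D)$.

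The rest is a direct form of the argument of Coppel (1955). After discarding initial terms, the iterates $d_t$ lie in $(0,c]$. We may assume that none is a fixed point.

Suppose $d_{t+1}>d_t$. We show by induction that $d_k>d_t$ for all $k>t$. Given this up to $k$, let $j\ge t$ be the first index with $d_{j+1}\ge d_k$. Then $d_t\le d_j<d_k$, and (15) gives

$$\Psi(d_j,d_k)\le\Psi(d_j,d_{j+1})<\Psi(d_k,d_{k+1}).$$

Hence $d_{k+1}>d_j\ge d_t$. In the same way, all iterates after a downward step lie below the point from which it started.

The starting points of upward steps thus increase, and those of downward steps decrease. If either kind occurs finitely often, the sequence converges. Otherwise the two subsequences have limits $0<d_-\le d_+\le c$. Continuity gives $T(d_-)=d_+$ and $T(d_+)=d_-$, and (15) forces $d_-=d_+$.

A positive limit is a fixed point. If the limit is zero, then $G>0$ along infinitely many downward steps. A limit point of the corresponding fits is a solution with $D=0$. ∎

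## C.3 Proof of Theorem 3

Throughout, $\theta$ is scalar. We first work with the limiting maps supplied by Appendix B.

*(a)* Take a rational proportion $\pi\in(0,1)$ of exponential switches with $A=A_0e^\theta$. Let the other clusters be identical drivers with $b=o+\gamma\theta$. Given $s,\rho\in(0,1)$, put $B=1-\pi s$ and define positive constants $A_0,o,\gamma,g$ by

$$s=\frac1{1+D_0A_0},\qquad(1-\pi)o^2=BD_0,$$

$$\rho=\frac{(1-\pi)\gamma^2}{(1-\pi)\gamma^2+\pi D_0A_0},\qquad g=\frac{o\gamma}{D_0}+\frac{\pi A_0}{1-\pi}.$$

The stationarity equation and the update are

$$(1-\pi)(\gamma b/D-g)+\pi A=0,\qquad F(D)=(1-\pi)b^2+\frac{\pi D}{1+DA}.$$

Thus $\theta(D_0)=0$ and $F(D_0)=\bar F(D_0)=D_0$. Differentiating the stationarity equation at $D_0$ gives $\gamma\dot\theta=\rho o$, and hence $\pi A_0\dot\theta^2=B\rho(1-\rho)$. Therefore

$$F'(D_0)=2B\rho+\pi s^2-\{D_0\pi s^3(1-s)B\rho(1-\rho)\}^{1/2},$$

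$$\bar F'(D_0)=\frac{F'(D_0)-\pi s^2}{1-\pi s^2}.$$

For $F$, take $s=s_*$, $\rho=1/(1+\sqrt3)$ and $\pi=\sqrt3/(1+\sqrt3s_*)\approx0.84$. Then $\pi=\sqrt3B$, and

$$F'(D_0)+1=2\pi\{1-(D_0/D_*)^{1/2}\}.$$

This is negative for $D_0>D_*$, and stays negative for nearby rational $\pi$.

For $\bar F$, take $\rho=1/3$, let $\pi\to1$, and then let $s\to1$. The slope tends to $\{2-(2D_0)^{1/2}\}/6$, which is below $-1$ for $D_0>32$.

In either case, fix $s$, a rational $\pi$ and a value $\rho_2$ at which the slope is below $-1$. Write $T_\rho$ for the map. As $\rho\to0$, its slope at $D_0$ has a nonnegative limit. So there is $\rho_1<\rho_2$ such that the slope is negative on $[\rho_1,\rho_2]$ and equals $-1/2$ at $\rho_1$. For $d$ slightly below $D_0$:

- $d<D_0<T_\rho(d)$ for all $\rho\in[\rho_1,\rho_2]$, with both points within $\epsilon/2$ of $D_0$;
- $T_\rho\{T_\rho(d)\}-d$ has opposite signs at $\rho_1$ and $\rho_2$.

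By Appendix B, these strict inequalities also hold for a family of actual datasets, with the prescribed penalty, that is continuous in $\rho$. The intermediate value theorem gives a member for which $d$ has period two.

*(b)* Use four clusters. Two are exponential switches with $A=e^{\theta-0.8R}$, and one is a driver with $(o,\gamma,g)=(0,1,0.8/R)$. The fourth has $x=0$, with $Kk$ ones and $K$ zeros, where $k$ is a large integer and $R=(\log k)/\sqrt2$. The fourth cluster does not interact with the others. As $K\to\infty$, it has $b\to\sqrt2R$ and $1/A\to0$, in the sense of Lemma 2.

The stationarity equation is $\theta/D+2A=0.8/R$. For large $R$ it forces $0<\theta<0.8R$. Put $d=D/R^2$ and $Q=DA$. Then

$$Qe^{2Q}=R^2d\,e^{0.8R(d-1)},\qquad\frac F{R^2}=\frac12+\frac14\left(0.8d-\frac{2Q}R\right)^2+\frac d{2(1+Q)}.$$

In particular $1/2\le F/R^2\le0.66+d/2$. So fixed points exist, and all have $d\in[0.5,1.32]$.

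As $R\to\infty$, we have $2Q/R\to0.8\max(d-1,0)$ locally uniformly. Locally uniformly away from $d=1$,

$$\frac F{R^2}\to\begin{cases}0.5+0.5d+0.16d^2,&d<1,\\0.66,&d>1.\end{cases}$$

This limit has no fixed point, so all fixed points satisfy $d\to1$. At them, $1/(1+Q)\to0.68$. The identity

$$(2+1/Q)\,\partial Q/\partial d=0.8R+1/d$$

then shows that the slope at every fixed point tends to $-\infty$. For large $R$, every zero of $F(D)-D$ is thus a downward crossing, and there is exactly one.

The limiting map sends $0.66$ to about $0.90$, then to about $1.08$, and then back to $0.66$. It is constant near $1.08$. For large $R$, a closed interval around $0.66R^2$ is therefore disjoint from its image under $F$, and is mapped into its interior by the third iterate of $F$. This gives a point of period three.

Fix such an $R$. Take $J$ and then $K$ large. By Lemma 2, the actual map also has a point of period three, and has exactly one fixed point in $[1/5,2R^2]$, with slope below $-1$. Since Lemma 2 allows $1/D=0$, we also have $F(D)\le0.7R^2+D/2<D$ for $D\ge2R^2$.

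For $0\le D\le1/5$, consider the fourth cluster. If its $b\ge1$, then $F(D)\ge1/4>D$. Otherwise its $u$ is at least $K\{k-(k+1)a'(1)\}$, while $\sum_iA_i=O(K)$. Either way $G<0$ for large $K$. So the solution is unique, and no orbit tends to zero.

The fixed point is repelling, so an orbit can converge only by hitting it exactly. By the implicit function theorem, $F$ is real analytic on $(0,\infty)$. It is not constant, so its level sets are countable, and only countably many orbits hit the fixed point. Finally, a continuous self-map of an interval with a point of period three has points of every period (Li and Yorke, 1975). ∎

## C.4 Proof of Theorem 4

Take $q=p_r$ and, at first, $\lambda=0$. Call a vector field on $\mathcal K$ *separable* if its $l$th component is a continuous function of $D_l$ alone. Steps 1 and 2 adapt the duality argument of Cybenko (1989) to combinations with positive coefficients. By the Hahn–Banach theorem, a convex cone of continuous functions is dense if the only signed measure whose integrals against it are all nonpositive is zero.

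*Step 1: clusters with $x=0$ approximate every separable field.* Take a cluster with $x=0$ that has $K$ ones with $z=\{(2\tau/K)^{1/2}+g/K\}e_l$ and $K$ zeros with $z=\{(2\tau/K)^{1/2}-g/K\}e_l$. As $K\to\infty$, its loss tends to $\tau b^2/2-gb$ up to a constant, and $A\to\tau$. Its drift therefore tends uniformly to

$$\frac{g^2D_l}{(1+\tau D_l)^2}-\frac{\tau D_l}{1+\tau D_l}.$$

Suppose a signed measure $\nu$ on the range of $D_l$ has nonpositive integral against all these functions. Put $\phi(\tau)=\int\tau D_l/(1+\tau D_l)\,d\nu$. Taking $g=0$ gives $\phi\ge0$, and letting $g\to\infty$ gives $\phi'\le0$. Since $\phi(0)=0$, we have $\phi\equiv0$. Its Taylor coefficients show that $\int D_l^j\,d\nu=0$ for all $j\ge1$, so $\nu=0$.

*Step 2: a dense cone.* For a switch of type $l$, put $\psi=c+\alpha^TD$ and $A=2Ja''(\psi)$, and define the field

$$S(D)=-\frac{D_lA}{1+D_lA}\,e_l-4Ja'(\psi)\,(\alpha_kD_k)_{k\le p_r}.$$

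We claim that sums of a separable field and a positive combination of such fields are dense in $C(\mathcal K,\mathbb R^{p_r})$.

Let the vector measure $(\nu_1,\dots,\nu_{p_r})$ have nonpositive integral against all these sums. Then $\nu_l$ annihilates functions of $D_l$. With $d\nu_\alpha=\sum_k\alpha_kD_k\,d\nu_k$, which has total mass zero,

$$\int\frac{D_lA}{1+D_lA}\,d\nu_l+4J\int a'(c+\alpha^TD)\,d\nu_\alpha\ge0.\tag{16}$$

Letting $J\to\infty$ shows that the second integral is nonnegative for all $c$ and $\alpha$. Integrate it over $c$, using

$$\int_{\mathbb R}\{a'(c+x)-a'(c)\}\,dc=x.\tag{17}$$

The result is $\int\alpha^TD\,d\nu_\alpha$. This is a nonnegative quadratic form in $\alpha$ that vanishes at every $e_k$, so it is zero. The second integral in (16), being continuous and nonnegative in $c$, therefore vanishes identically.

Passing to exponential switches in (16) now gives

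$$\int a'(c+\log D_l+\alpha^TD)\,d\nu_l\ge0\quad\text{for all }c,\alpha.\tag{18}$$

By (17), the integral of the left side over $c$ is $\alpha^T\!\int D\,d\nu_l$. This is nonnegative and linear in $\alpha$, hence zero. So equality holds in (18). Multiplying by $e^{-c}$ and letting $c\to-\infty$ gives $\int D_le^{\alpha^TD}d\nu_l=0$ for all $\alpha$. By the Stone–Weierstrass theorem, $\nu_l=0$, which proves the claim.

*Step 3: the dataset.* Choose switches with rational multiplicities $\omega$, and a separable field $\varphi$, so that $\sum\omega S+\varphi$ is as close as desired to $(f_l/D_l)_l$. For each $l$, add a driver of type $l$ with $(o,\gamma,g)=(0,e_l,e_l)$ and multiplicity $N$. Then $\Phi$ is strongly convex, and uniformly on $\mathcal K$,

$$\theta_l(D)=D_l-\frac{2D_l}N\sum\omega J\alpha_la'(c+\alpha^TD)+O(N^{-2}).$$

In the limit of Lemma 2, the drivers of type $l$ have total drift $N(\theta_l^2/D_l-1)$. The switches and drivers together thus have drift

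$$N(D_l-1)_{l\le p_r}+\sum\omega S+O(N^{-1}).$$

Fix $N$ large and then $K$ large. By Step 1, add clusters with $x=0$ whose total drift approximates the separable field $\varphi-N(D_l-1)_l$. They do not alter the fit of the other clusters. By (9), the first inequality of the theorem holds strictly, with $h=1/n\le1/N$. No $b_{\bullet l}$ vanishes, since $\theta_l$ is close to $D_l$.

For the full update, count clusters with their multiplicities in (3). At $E=D_l$, the two sides differ by $n|F_l(D)-D_l|\le\sup\|f\|+\epsilon$. For large $K$, the drivers make the slope of the left side at least $N/2$ on $E\ge D_l/2$. So $\|\bar F(D)-D\|=O(N^{-1})$, which gives the second inequality.

To make each $Z_i$ of full column rank, append two observations to each cluster for every $k$ other than its type. Give both $x=0$ and $z=\delta e_k$, and let one have $y=0$ and the other $y=1$. The associated coefficients are zero, so diagonality is preserved, and the inequalities persist for small $\delta$. Finally, restore the penalty as in Appendix B. ∎

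## C.5 Proof of Corollary 1

Take a cube $\mathcal K\subset(0,\epsilon)^{p_r}$, and translate and rescale it to coordinates $x\in[-2,2]^{p_r}$. Put

$$\varrho=\max(|x_1|,|x_2|),\qquad\chi=3-2\varrho,\qquad\Omega=\{x:\varrho\ge1\}.$$

Define the field

$$(f_1,f_2)=\chi\,(x_1,x_2)+(1-|\chi|)(-x_2,x_1),\qquad f_l=-x_l\quad(l\ge3).$$

It does not vanish on $\Omega$. By continuity, there is a small $\delta>0$ such that on $\Omega$:

- $x_lf_l\le-\delta$ whenever $|x_l|\ge2-\delta$;
- $x_lf_l\ge\delta$ whenever $l\le2$ and $1\le|x_l|\le\varrho\le1+\delta$.

Apply Theorem 4 with sufficient accuracy. Then $F(D)-D$ does not vanish on $\Omega$ and has these same signs. By Section 3.1, the same is true of $\bar F(D)-D$, and of any shortened version of either step. All these steps move each coordinate by less than $\delta$.

Each of the maps is therefore continuous, sends the compact set $\Omega$ into itself, and has no fixed point there. So no orbit starting in $\Omega$ converges. A continuous function attains its minimum over $\Omega$, and cannot strictly decrease on the step taken from that point. ∎
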